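# Two Demonstrators Generically Identify the Optimal Shaping Potential under a Persistent Confounder of Known Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The ideal potential for reward shaping is the optimal value function. When offline data come from demonstrators who act on hidden information, existing shaping methods can only bound it. We show that if the hidden information persists over time, comparing demonstrators can remove the confounding altogether. We study finite, time-homogeneous environments whose confounder has a known number $m$ of values, with stationary demonstrators who act on the current state and confounder. No proxy, mediator or additive structure is assumed.

For almost every such model, the laws of episodes of length $O(\log m)$ from **two** demonstrators determine the environment, and hence the optimal potential. One demonstrator does not determine even the optimal value. Under explicit rank and positivity conditions, we characterize exactly which sets of demonstrators suffice. If only an $r$-valued hidden memory passes between steps, with $r\ge2$, and a step has more than $m$ observable outcomes, the generic number of demonstrators needed lies between $\lfloor m/r\rfloor+1$ and $\lceil m/(r-1)\rceil+1$. For two demonstrators, we give an estimator that solves only linear systems. Its sample complexity is polynomial in the problem size and in four condition numbers.

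## 1 Introduction

Potential-Based Reward Shaping (PBRS) guides a learner without changing its optimal policies, and the natural potential is the optimal value function (Ng et al., 1999). One would like to obtain that function from logs of other agents. The difficulty is that those agents often see things the log does not record.

Li, Zhang and Bareinboim (2025) address this problem with partial identification. They take datasets from several demonstrators of different skill, compute an upper bound on the optimal value from each, and keep the smallest. Two limitations remain. First, the bound need not approach the optimal value as the datasets grow: in their running example it is $9.0$ where the value is $5.0$. Second, the confounder must be drawn afresh at every step, although wind, terrain and unrecorded joint angles all persist.

Persistent confounding is usually regarded as the harder case. Known identification results for it require proxy variables or restrictions on how the hidden and observed processes interact (Tennenholtz et al., 2020; Bennett and Kallus, 2024; Hu and Shum, 2012).

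This paper asks when several confounded datasets determine the optimal potential exactly, and how many are needed. We find that persistence helps. It lets each dataset determine the hidden dynamics under its demonstrator up to a change of basis. The disagreement between two demonstrators then selects the correct basis. This information is lost when datasets are processed one at a time.

Throughout, the environment is finite and time-homogeneous, the demonstrators are stationary, and the number $m$ of confounder values is known. Our contributions are as follows.

- Under rank and positivity conditions, we give a necessary and sufficient condition on the demonstrators for the law of every policy to be identified (Thm. 3.4). A demonstrator paired with a noisier copy of itself always meets it (Corol. 3.5).
- We prove that for almost every model, exactly two demonstrators are needed, whatever the numbers of states, actions and confounder values. When the confounder has memory $r\ge2$ and there are more than $m$ outcomes, we determine the generic number within a factor of two. It is of order $m/r$ (Thm. 3.6).
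- For two demonstrators satisfying quantitative versions of our conditions, we give an estimator with polynomial sample complexity. It yields an optimistic potential that converges to the optimal one (Algo. 1, Thm. 4.1).

For memoryless confounders we prove only a lower bound on the number of demonstrators. Related work, auxiliary results and proofs are in Apps. A, B and C.

**Notations.** Capital letters denote random variables or matrices, and calligraphic letters denote domains. Distributions are row vectors. We write $\mathbf 1$ for the all-ones column, $\mathbf e_u$ for a coordinate column, $J^+$ for a pseudoinverse, and $[m]=\{1,\dots,m\}$.

## 2 Challenges of Reward Shaping under Persistent Confounders

Fix finite sets of observed states $\mathcal S$, actions $\mathcal X$ and rewards $\mathcal Y\subset[0,1]$, with $|\mathcal X|,|\mathcal Y|\ge2$. Fix also an initial state $s_1$, a horizon $H$ and an integer $m\ge2$.

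An *outcome* is a pair $o=(y,s')\in\mathcal O=\mathcal Y\times\mathcal S$. A *step* is a triple $e=(s,x,o)$, leading from $s$ to $s'$. Whenever $e$ appears in a formula, $s,x,o,s'$ denote its components. A *path* is a sequence of steps, each starting where the previous one ends. A *history* is a possibly empty path from $s_1$ of length at most $H$.

**Definition 2.1.** An *environment* consists of a distribution $\mu$ for the initial confounder $U_1\in[m]$ and nonnegative $m\times m$ matrices
$$T_e(u,u')=P\big(O_h=o,\ U_{h+1}=u'\mid S_h=s,\ U_h=u,\ \mathrm{do}(x)\big),\qquad \sum_oT_{s,x,o}\mathbf 1=\mathbf 1 .$$
A *demonstrator* is a policy $\beta(x\mid s,u)$. A *model* is an environment together with $N$ demonstrators $\beta^1,\dots,\beta^N$.

The confounder may affect the action, the reward, the next state and its own next value, with arbitrary dependence among the last three. Dataset $i$ records episodes of length $H$ generated by $\beta^i$, with the confounder omitted. Put
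$$D^i_{s,x}=\operatorname{diag}\big(\beta^i(x\mid s,\cdot)\big),\qquad B^i_e=D^i_{s,x}T_e .$$
For a path $w$, let $T_w$ and $B^i_w$ be the ordered products along $w$. The observational and interventional probabilities of a history $\tau$ are
$$P^i(\tau)=\mu B^i_\tau\mathbf 1,\qquad P^{\mathrm{do}}(\tau)=\mu T_\tau\mathbf 1 .$$
The second is the probability of the outcomes in $\tau$ when a learner takes the actions in $\tau$.

**Definition 2.2.** A *rival* of a model is any model with $m$ confounder values and the same laws $P^1,\dots,P^N$. A quantity is *identified* if it is the same in all rivals.

Rivals need not satisfy any of the conditions we later impose on the true model. Models with fewer values count as rivals, by padding with unused values.

Allowing one extra value would defeat any number of demonstrators with positive action probabilities. To see this, split a small part off a reachable value $u$. On that part, let every demonstrator take one fixed action, and compensate on the rest of $u$. The other actions can then have arbitrary effects on the split part without changing the data.

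**Definition 2.3 (Memory).** An environment has *memory* $r\le m$ if
$$T_e=K_e\nu_{s'},\qquad \mu=\kappa\nu_{s_1}.$$
Here $\kappa$ is a distribution on $[r]$, each $\nu_s$ is a stochastic $r\times m$ matrix, and the $K_e$ are nonnegative $m\times r$ matrices with $\sum_oK_{s,x,o}\mathbf 1=\mathbf 1$. For $r=m$ we fix $\nu_s=I$.

Thus only an $r$-valued hidden message passes from one step to the next. The case $r=m$ is unrestricted. The case $r=1$ is a stationary version of the confounded MDP of Li et al. (2025).

**Example 1 (Walking on Sticky Ground).** We adapt the walking robot of Li et al. There is one observed state. The ground calls for a step size $U_h\in\{0,1\}$, which starts uniform and repeats with probability $0.8$. The robot earns $Y_h=1$ with probability $0.9$ if $X_h=U_h$, and with probability $0.1$ otherwise. A competent demonstrator matches the ground with probability $0.8$. A clumsy one does so with probability $0.3$. ∎

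### 2.1 Potential-Based Reward Shaping

Since the confounder persists, the learner's policies and potentials are functions of the history. For $P^{\mathrm{do}}(\tau)>0$, let $V^*(\tau)$ be the largest expected remaining reward after $\tau$, and write $V^*=V^*(\emptyset)$.

PBRS adds $\phi(\tau e)-\phi(\tau)$ to the reward of step $e$, with $\phi=0$ on histories of length $H$. These terms telescope, so optimal policies are preserved. The optimal potential $\phi(\tau)=V^*(\tau)$ is a function of $P^{\mathrm{do}}$. A single dataset may fail to determine $P^{\mathrm{do}}$, even when $m$ is known.

**Example 2 (One Demonstrator).** Take only the competent demonstrator of Example 1, and put
$$R=\begin{pmatrix}6/5&-1/5\\0&1\end{pmatrix},\qquad \mu'=\mu R,\qquad B'_e=R^{-1}B_eR .$$
These are nonnegative and correctly normalized, so they define a rival. The rival calls a $5{:}1$ blend of the two ground types "$u=0$". Under $\mathrm{do}(X_1=1)$, its first reward has mean $0.6\cdot\frac{41}{90}+0.4\cdot0.9=\frac{19}{30}$. The true mean is $\frac12$. ∎

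## 3 Exact Potential Functions from Confounded Offline Data

Example 2 changes the basis in which the confounder is written. Our first condition makes this the only ambiguity within a dataset.

**Definition 3.1 (Minimality).** Demonstrator $i$ is *minimal* if there is an $\ell$ such that, for every $s$:

1. the rows $\mu B^i_\tau$ span $\mathbb R^m$, as $\tau$ ranges over histories ending at $s$ with $|\tau|\le H-\ell-1$;
2. the columns $B^i_w\mathbf 1$ span $\mathbb R^m$, as $w$ ranges over paths of length $\ell$ from $s$.

Equivalently, each observable matrix $[P^i(\tau w)]_{\tau,w}$ has rank $m$. The next condition lets us align the bases of different datasets.

**Definition 3.2 (Rigidity).** An environment is *rigid* if the following linear system in $m\times m$ matrices $(Q_s)$ and $(G_{s,x})$ has only the zero solution:
$$T_eQ_{s'}-G_{s,x}T_e=0\ \ \forall e,\qquad Q_s\mathbf 1=0\ \ \forall s,\qquad \mu Q_{s_1}=0. \tag{1}$$

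Almost every environment is rigid (App. C.2). There is also a simple sufficient condition. Let $M_{s,x}$ be the $m\times|\mathcal O|$ *outcome matrix*, with columns $T_{s,x,o}\mathbf 1$. If every $M_{s,x}$ has rank $m$ and some demonstrator is minimal, then the environment is rigid. Indeed, (1) gives $G_{s,x}M_{s,x}=0$, so $G=0$. Then $Q_s$ annihilates every row in Def. 3.1, so $Q=0$.

The last condition concerns how the demonstrators disagree. When all action probabilities are positive, define the diagonal matrices
$$\Lambda^i_{s,x}=D^i_{s,x}(D^1_{s,x})^{-1},\qquad\text{so that}\qquad B^i_e=\Lambda^i_{s,x}B^1_e .$$

**Definition 3.3 (Separation).** Write $u\sim_sv$ if $\Lambda^i_{s,x}(u,u)=\Lambda^i_{s,x}(v,v)$ for all $i,x$. The demonstrators are *separated* if $u\sim_sv$ implies $\beta^1(\cdot\mid s,u)=\beta^1(\cdot\mid s,v)$. They are *strictly separated* if $u\sim_sv$ implies $u=v$.

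**Theorem 3.4 (Identification).** *Suppose the environment is rigid, and every demonstrator is minimal and has positive action probabilities.*

*(a) If the demonstrators are separated, then $P^{\mathrm{do}}$ and the optimal potential are identified. If they are strictly separated, then the environment is identified up to relabeling the confounder values at each state.*

*(b) Suppose also that all entries of $\mu$ and $T$ are positive, and that the uniformly random policy is minimal. If the demonstrators are not separated, then $P^{\mathrm{do}}$ is not identified.*

The reason is that, once the bases are aligned, the data determine each $\Lambda^i_{s,x}$ up to a common change of basis. Under strict separation, their common eigenvectors are the confounder's values. The demonstrators need not be competent, known to the learner, or very different from each other.

**Corollary 3.5 (A Noisy Copy Suffices).** *Under the standing assumptions of Thm. 3.4, the optimal potential is identified if $\beta^2=(1-a)\beta^1+a/|\mathcal X|$ for some $a\in(0,1]$, or if $\beta^2\propto(\beta^1)^t$ for some $t\ne1$. The learner need not know this relation.*

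In both cases the vector of ratios $\beta^2/\beta^1$ determines $\beta^1$, which gives separation.

**Example 3 (Two Demonstrators).** In Example 1 the outcome matrices have rank two, and one observed step moves the belief about the ground. For $H\ge3$, both demonstrators are therefore minimal and the environment is rigid. For $x=0$, the clumsy-to-competent ratios are $3/8$ and $7/2$. Adding the clumsy demonstrator thus identifies the whole environment. ∎

We now count demonstrators. Below, "almost every" refers to Lebesgue measure on the parameters $(\kappa,K,\nu,\beta^1,\dots,\beta^N)$. Rivals may have any memory, so $r$ need not be known.

**Theorem 3.6 (Number of Demonstrators).** *Let $H\ge2\lceil\log_2m\rceil+2$. For almost every model with memory $r$ and $N$ demonstrators, the following hold.*

*(a) If $r=m$ and $N\ge2$, the environment is identified up to relabeling.*

*(b) If $2\le r<m$, $|\mathcal O|>m$ and $N\ge\lceil m/(r-1)\rceil+1$, the environment is identified up to relabeling.*

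*(c) If $N\le m/r$ and $N<m$, there are arbitrarily close rivals with strictly larger $V^*$.*

For unrestricted environments, (a) and (c) show that the generic number is exactly two. This holds even with one observed state, two actions, binary rewards and arbitrarily large $m$. For $2\le r<m$, the number in (b) is at most twice the lower bound $\lfloor m/r\rfloor+1$ from (c). Neither number depends on $|\mathcal X|$.

## 4 Efficient Learning of the Potential

We now take $N=2$ and $n$ independent episodes from each demonstrator. Fix $\ell$, and fix column features $f(\tau),g(w)\in[-1,1]^m$ of histories and paths. With $\tau,w$ ranging as in Def. 3.1, let
$$F^i_s=\frac1H\sum_\tau f(\tau)\,\mu B^i_\tau,\qquad W^i_s=\sum_wB^i_w\mathbf 1\,g(w)^\top .$$
These $m\times m$ matrices are hidden, but the following moments are observable:
$$C^i_s=F^i_sW^i_s,\qquad C^i_e=F^i_sB^i_eW^i_{s'},\qquad b^i_s=F^i_s\mathbf 1,\qquad \tilde\mu^i=\mu W^i_{s_1}. \tag{2}$$
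Every entry in (2) is the mean of a $[-1,1]$-valued function of one episode. For $C^i_e$, for instance, one sums $f(\tau)g(w)^\top/H$ over the episode's prefixes of the form $\tau ew$. If both demonstrators are minimal with this $\ell$, almost every choice of features makes all $C^i_s$ invertible.

---

**Algorithm 1: Deconfounding with Two Demonstrators**

Replace (2) by sample means, and solve all systems by least squares.

1. **Realize each dataset.** Set $\tilde B^i_e=(C^i_s)^{-1}C^i_e$ and $\tilde{\mathbf 1}^i_s=(C^i_s)^{-1}b^i_s$.
2. **Align the bases.** Find $(Z_s)$ and $(L_{s,x})$ such that, for all $e$ and $s$,
$$\tilde B^2_eZ_{s'}=L_{s,x}\tilde B^1_e,\qquad Z_s\tilde{\mathbf 1}^1_s=\tilde{\mathbf 1}^2_s,\qquad \tilde\mu^2Z_{s_1}=\tilde\mu^1 .$$
3. **Form the ratios.** Set $\tilde\Lambda_{s,x}=Z_s^{-1}L_{s,x}$.
4. **Recover the first policy.** Find $\tilde D_{s,x}$ that commutes with every $\tilde\Lambda_{s,x'}$ and satisfies $\tilde D_{s,x}\tilde{\mathbf 1}^1_s=\sum_o\tilde B^1_{s,x,o}\tilde{\mathbf 1}^1_{s'}$.
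5. **Remove it.** Set $\tilde T_e=\tilde D_{s,x}^{-1}\tilde B^1_e$. For $\tau$ ending at $s$, define $\hat P(\tau)=\tilde\mu^1\tilde T_\tau\tilde{\mathbf 1}^1_s$.

---

Four quantities control the error:

- $\sigma$, the least singular value among the $C^i_s$;
- $\rho$, the least singular value of the linear map in (1);
- $\delta=\min_{s,\,u\ne v}\max_x|\Lambda^2_{s,x}(u,u)-\Lambda^2_{s,x}(v,v)|$;
- $\beta_{\min}$, the least action probability.

Let $\Xi=\max\{m,|\mathcal S|,|\mathcal X|,|\mathcal Y|,1/\sigma,1/\rho,1/\delta,1/\beta_{\min}\}$.

To obtain a potential, let $y(w)$ be the total reward on a path $w$, and put $\hat A(\tau)=\max_\pi\sum_w\hat P(\tau w)y(w)$. The sum runs over completions of $\tau$ to length $H$ that follow the deterministic policy $\pi$. For $|\tau|<H$, define
$$\phi(\tau)=\min\Big\{H,\ \frac{\hat A(\tau)+H\varepsilon}{\hat P(\tau)-\varepsilon}\Big\}\ \text{ if }\hat P(\tau)>\varepsilon,\qquad \phi(\tau)=H\ \text{ otherwise.}$$

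**Theorem 4.1 (Sample Complexity of Algo. 1).** *There is a universal constant $c$ with the following property. Suppose $\sigma,\rho,\delta,\beta_{\min}>0$. Let $\varepsilon,p\in(0,1)$ and $n\ge\Xi^cH^2\varepsilon^{-2}\log(2/p)$. With probability at least $1-p$:*

*(a) For every deterministic policy $\pi$ and every $t\le H$, we have $\sum_\tau|\hat P(\tau)-P^{\mathrm{do}}(\tau)|\le\varepsilon$, summing over histories of length $t$ that follow $\pi$.*

*(b) For every history with $|\tau|<H$ and $P^{\mathrm{do}}(\tau)>0$,*
$$V^*(\tau)\le\phi(\tau)\le\min\big\{H,\ V^*(\tau)+8H\varepsilon/P^{\mathrm{do}}(\tau)\big\}.$$

Part (b) gives the history-based form of the conservative optimism condition of Li et al. (2025), with slack that vanishes at rate $n^{-1/2}$. By (a), a policy that is optimal for $\hat P$ loses at most $2H\varepsilon$ per online episode. Its regret is zero once $2H\varepsilon$ is below the smallest positive suboptimality of a deterministic policy.

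Given the features, Algo. 1 uses polynomially many arithmetic operations. Maximizing over policies is a POMDP planning problem, and we make no efficiency claim for it.

## 5 Conclusion

For almost every finite environment with a persistent confounder of known size, two demonstrators determine the optimal shaping potential and one does not. When the confounder has memory $r\ge2$ and there are more than $m$ outcomes, the generic number needed is of order $m/r$. The exact number for intermediate $r$, and the case of demonstrators with private memory, remain open.

## A Related Work

**Reward Shaping.** Li et al. (2025) posed the problem of building potentials from several confounded datasets, using the bounds of Manski (1990). Juliani et al. (2026) extend the method to continuous control. Their bounds need no knowledge of the confounder's size. We assume that size and obtain point identification.

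**Confounded Off-Policy Evaluation.** Proxy methods need only one dataset, but require observed measurements of the hidden state that satisfy conditional independence restrictions (Tennenholtz et al., 2020; Nair and Jiang, 2021; Bennett and Kallus, 2024). The closest identification result is that of Hu and Shum (2012). They recover a persistent hidden state from one process by limiting the feedback between hidden and observed variables. We leave the joint transition unrestricted and use a second demonstrator instead.

The demonstrator's identity resembles an instrument. Static categorical instruments generally give only bounds (Song et al., 2024), and instrumental methods for confounded MDPs add additivity or homogeneity assumptions (Liao et al., 2021; Fu et al., 2022). Schur (2026) uses demonstrator diversity in a different problem, where the actions are hidden. In static problems, Xu and Gretton (2023) use the outcome as a measurement of the confounder, as we do in Thm. 3.6(b).

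**Spectral Identification.** Lem. B.1 and step 1 of Algo. 1 are standard realization theory (Carlyle and Paz, 1971; Hsu et al., 2012). Proving generic identification from a single witness follows Allman et al. (2009). Logarithmic windows for generic hidden Markov models appear in Huang et al. (2016). Recovering latent values as eigenvectors is also well known (Hu and Shum, 2012; Kuroki and Pearl, 2014). To our knowledge, the alignment of realizations across unknown confounded policies, the separation criterion and the resulting demonstrator counts are new.

## B Useful Results for Proofs

A rational function on an affine space that is defined and nonzero at one point is defined and nonzero almost everywhere. We call such a point a *witness*. A witness must satisfy the normalization equations, but it may have zero or negative entries. We apply this principle to finitely many functions, usually minors.

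**Lemma B.1 (Change of Basis).** *Let $(\mu,B)$ come from a minimal demonstrator. Let $(\mu',B')$ come from any environment and demonstrator with $m$ confounder values and the same episode law. Then there are invertible matrices $R_s$ with*
$$B'_e=R_s^{-1}B_eR_{s'},\qquad R_s\mathbf 1=\mathbf 1,\qquad\mu'=\mu R_{s_1}.$$

*Proof.* Collect the rows and the columns of Def. 3.1 into matrices $\mathsf F_s$ and $\mathsf W_s$, and do the same for the second pair. The product $\mathsf F_s\mathsf W_s=\mathsf F'_s\mathsf W'_s$ has rank $m$. Hence $\mathsf F'_s=\mathsf F_sR_s$ and $\mathsf W'_s=R_s^{-1}\mathsf W_s$ for an invertible $R_s$.

Cancelling the full-rank factors in $\mathsf F_sB_e\mathsf W_{s'}=\mathsf F'_sB'_e\mathsf W'_{s'}$ gives the first identity. The columns of $\mathsf W_s$ add up to $\mathbf 1$, as do those of $\mathsf W'_s$, which gives the second. The third follows from $\mu\mathsf W_{s_1}=\mu'\mathsf W'_{s_1}$. ∎

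**Lemma B.2 (Alignment).** *In a rigid environment, suppose invertible matrices satisfy $A_{s,x}T_eR_{s'}=\bar A_{s,x}T_e\bar R_{s'}$ for all $e$. Suppose also that $R_s\mathbf 1=\bar R_s\mathbf 1=\mathbf 1$ for all $s$, and $\mu R_{s_1}=\mu\bar R_{s_1}$. Then $R=\bar R$ and $A=\bar A$.*

*Proof.* The matrices $Q_s=R_s\bar R_s^{-1}-I$ and $G_{s,x}=A_{s,x}^{-1}\bar A_{s,x}-I$ solve (1). ∎

**Lemma B.3 (Generic Rank-One Matrices).** *Let $m\le(r-1)(N-1)$. For almost all $a_1,\dots,a_m\in\mathbb R^r$ and $b_1,\dots,b_m\in\mathbb R^N$, every rank-one matrix in the span of the $a_ub_u^\top$ is a multiple of one of them.*

*Proof.* We use the generalized trisecant lemma (Chiantini and Ciliberto, 2002, Prop. 2.6). It states that if an irreducible complex projective variety spans its ambient space and has codimension at least $m$, then the span of $m$ general points of the variety meets it only in those points.

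The variety of rank-one $r\times N$ matrices is irreducible, spans its ambient space, and has codimension $(r-1)(N-1)$. The exceptional parameters lie in a proper algebraic set, whose real points have measure zero. ∎

**Lemma B.4 (Least Squares).** *Suppose $Az=b$, where $A$ is injective with least singular value at least $\theta$. If $\|\hat A-A\|$ and $\|\hat b-b\|$ are at most $\eta\le\theta/2$, then $\|\hat A^+\hat b-z\|\le2\eta(1+\|z\|)/\theta$.*

*Proof.* The matrix $\hat A$ is injective with $\|\hat A^+\|\le2/\theta$, and $\hat A^+\hat b-z=\hat A^+(\hat b-\hat Az)$. ∎

## C Proof Details

Primes on parameters refer to a rival. We omit the subscripts of $D$ and $\Lambda$ when $s,x$ are fixed.

### C.1 Proof of Theorem 3.4

**Part (a).** Lem. B.1 gives matrices $R^i_s$ for each demonstrator $i$.

The block row $[T_{s,x,o}]_o$ has rank $m$. Otherwise a nonzero row $z$ would annihilate it, and $G_{s,x}=\mathbf 1z$, with all other unknowns zero, would solve (1). Therefore $[B'^i_{s,x,o}]_o$ also has rank $m$, which forces $D'^i$ to be invertible. For every $i$ we obtain
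$$T'_e=A^i_{s,x}T_eR^i_{s'},\qquad A^i_{s,x}=(D'^i)^{-1}(R^i_s)^{-1}D^i .$$
By Lem. B.2, neither $R^i$ nor $A^i$ depends on $i$. Call them $R$ and $A$. Then $D'^i=R_s^{-1}D^iA_{s,x}^{-1}$, so
$$R_s^{-1}\Lambda^iR_s=D'^i(D'^1)^{-1}$$
is diagonal. Each column of $R_s$ is thus a common eigenvector of all the $\Lambda^i_{s,x}$. It is therefore supported in a single class of $\sim_s$.

By separation, $D^1$ is constant on each class, so $R_s^{-1}D^1R_s$ is diagonal. Its row sums are
$$R_s^{-1}D^1\mathbf 1=R_s^{-1}\sum_oB^1_{s,x,o}\mathbf 1=\sum_oB'^1_{s,x,o}\mathbf 1=D'^1\mathbf 1 .$$
Hence $D'^1=R_s^{-1}D^1R_s$. It follows that $A_{s,x}=R_s^{-1}$ and $T'_e=R_s^{-1}T_eR_{s'}$. Products along a history telescope, so $\mu'T'_\tau\mathbf 1=\mu T_\tau\mathbf 1$.

Under strict separation, every column of $R_s$ has exactly one nonzero entry. Since $R_s$ is invertible and $R_s\mathbf 1=\mathbf 1$, it is a permutation matrix.

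**Part (b).** Choose $s_0,x_0,u,v$ with $u\sim_{s_0}v$ and $\beta^1(x_0\mid s_0,u)\ne\beta^1(x_0\mid s_0,v)$. Let $R_{s_0}=I+\epsilon\,\mathbf e_u(\mathbf e_v-\mathbf e_u)^\top$, and let $R_s=I$ at all other states. Then $R_s\mathbf 1=\mathbf 1$, and $R_s$ commutes with every $\Lambda^i_{s,x}$. Define
$$\mu'=\mu R_{s_1},\qquad\beta'^i(x\mid s,\cdot)=R_s^{-1}\beta^i(x\mid s,\cdot),\qquad T'_e=(D'^1)^{-1}R_s^{-1}D^1T_eR_{s'} .$$
These parameters are normalized, and they are positive for small $\epsilon\neq0$. Commutation gives $D'^i=\Lambda^iD'^1$, and hence $D'^iT'_e=R_s^{-1}B^i_eR_{s'}$. So they define a rival.

Suppose this rival had the same $P^{\mathrm{do}}$. Lem. B.1, applied to the uniformly random policy, would give $T'_e=\bar R_s^{-1}T_e\bar R_{s'}$. Lem. B.2 would then give $\bar R=R$ and $(D'^1)^{-1}R_s^{-1}D^1=R_s^{-1}$. In particular, $R_s^{-1}D^1R_s$ would be diagonal. But column $v$ of $R_{s_0}$ is $\mathbf e_v+\epsilon\mathbf e_u$, which is not an eigenvector of $D^1_{s_0,x_0}$. ∎

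### C.2 Proof of Theorem 3.6(a)

We check that the hypotheses of Thm. 3.4(a) hold almost everywhere. Positivity is immediate. Strict separation holds because the difference between the ratios at two distinct values is a nonzero rational function.

**Rigidity.** Let $Z$ be diagonal with distinct entries in $(0,1)$. Fix two rewards $y_0,y_1$. For every $s,x$, put $T_{s,x,(y_0,s)}=Z$ and $T_{s,x,(y_1,s)}=I-Z$, and set all other $T_e$ to zero.

Adding the two corresponding equations in (1) gives $Q_s=G_{s,x}$. Then $Q_s$ commutes with $Z$, so it is diagonal. Now $Q_s\mathbf 1=0$ gives $Q_s=0$. This environment is a witness for a maximal minor of (1).

**Minimality.** Take $\ell=\lceil\log_2m\rceil$ and fix $s$. We first work in the affine space of all $(\mu,B)$ such that $\mu\mathbf 1=1$ and, at every state, the outgoing matrices satisfy $\sum_eB_e\mathbf 1=\mathbf 1$. There are at least four steps from $s$ to itself. Call three of them $e_0,e_1,e_2$.

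For the column condition, choose a basis $q_0=\mathbf 1,q_1,\dots,q_{m-1}$. Define
$$B_{e_b}q_j=q_{(2j+b)\bmod m}\quad(b=0,1),\qquad B_{e_2}=I-B_{e_0}-B_{e_1},$$
and set the other matrices leaving $s$ to zero. Words of length $\ell$ in $e_0,e_1$ send $q_0$ to every $q_j$.

For the row condition, use the same construction on a basis of rows that starts with $\mu$. If $s\ne s_1$, assign $I$ to one step from $s_1$ to $s$, and zero to the other steps leaving $s_1$. The histories used have length at most $\ell+1\le H-\ell-1$.

Each required minor is therefore a nonzero polynomial, so it is nonzero at some point with positive entries. Every such point comes from a model: take $\beta(x\mid s,\cdot)=\sum_oB_{s,x,o}\mathbf 1$ and $T_e=D_{s,x}^{-1}B_e$. These models are the required witnesses. ∎

### C.3 Proof of Theorem 3.6(b)

By discarding datasets, we may assume $N-1=\lceil m/(r-1)\rceil$. Then
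$$m\le(N-1)(r-1),\qquad (N-1)r\le\frac{r(m+r-2)}{r-1}\le2m. \tag{3}$$
The last inequality is equivalent to $(r-2)(r-m)\le0$. In particular, $N-1\le m$.

Define rows in $\mathbb R^r$ by $c^i_\emptyset=\kappa$ and $c^i_{\tau e}=c^i_\tau\nu_sD^iK_e$. Then $\mu B^i_\tau=c^i_\tau\nu_s$ whenever $\tau$ ends at $s$.

Let $J_{s,x}$ be the $Nr\times m$ matrix obtained by stacking $\nu_sD^1,\dots,\nu_sD^N$. Viewed as an $r\times N$ matrix, its column $u$ is the outer product of $\nu_s(\cdot,u)$ and $(\beta^i(x\mid s,u))_i$.

**Step 1: Four generic properties.** We claim that the following hold almost everywhere.

- **(G1)** For each $i,s$, the rows $c^i_\tau$ with $\tau$ ending at $s$ and $|\tau|\le H-2$ span $\mathbb R^r$.
- **(G2)** All $M_{s,x}$ and $J_{s,x}$ have rank $m$. No two columns of $\nu_s$ are proportional. The only rank-one matrices in the column space of $J_{s,x}$ are multiples of its columns.
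- **(G3)** For each $s,x$, there are rows $z^i_{s,x}$ in the row space of $\nu_sD^i$ such that $\sum_iz^i_{s,x}=0$ and $z^2_{s,x},\dots,z^N_{s,x}$ are linearly independent.
- **(G4)** For each $s'$, the rows $(z^2_{s,x}K_e,\dots,z^N_{s,x}K_e)$, over all steps $e$ into $s'$, span $\mathbb R^{(N-1)r}$.

For (G1), take $\nu_s=[I_r\ \ 0]$ and use the witness of App. C.2 with $r$ values. Its histories have length at most $\lceil\log_2r\rceil+1\le H-2$.

The rank of $M_{s,x}$ is generically $m$ because $|\mathcal O|>m$. The last claim of (G2) follows from Lem. B.3 and (3). The row normalization of $\nu_s$ does not matter here, since rescaling rows preserves the claim.

For the rest of (G2) and for (G3), fix $s,x$ and distinct $t_1,\dots,t_m\in(0,1)$. Write $t^k$ for the row $(t_u^k)_u$. Take the rows of $\nu_s$ proportional to $t^0,\dots,t^{r-1}$, and set $\beta^i(x\mid s,u)=t_u^{(i-1)(r-1)}$. The row space of $\nu_sD^i$ is then spanned by the $t^k$ with $(i-1)(r-1)\le k\le i(r-1)$. By the Vandermonde determinant, $J=J_{s,x}$ has rank $m$. The columns of $\nu_s$ are pairwise nonproportional.

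Put $q_i=t^{i(r-1)}$ for $0<i<N$, put $q_0=q_N=0$, and let $z^i=q_i-q_{i-1}$. Each $z^i$ lies in the required row space, and the $z^i$ sum to zero. Moreover, $z^2,\dots,z^N$ span the same space as $q_1,\dots,q_{N-1}$, which are independent because $N-1\le m$.

This relation is given by a row $a$ with $aJ=0$. At other parameter values, use the row $a(I-J(J^\top J)^{-1}J^\top)$. It annihilates $J$, depends rationally on the parameters, and equals $a$ at the witness. This proves (G3), with rational $z^i_{s,x}$.

For (G4), fix $s'$, and fix $\nu,\beta$ satisfying (G3). For each $s,x$, reserve one outcome to enforce the normalization of $K$. If $|\mathcal S|\ge2$, choose it to lead to a state other than $s'$. At least $|\mathcal X|(|\mathcal O|-1)\ge2m$ steps into $s'$ then have unconstrained $K_e$. For each of them, (G3) shows that the row in (G4) can be made arbitrary. By (3), these rows can be made to span, which gives a witness.

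**Step 2: The rival's hidden vectors are linear images of the true ones.** Fix a rival and a pair $s,x$. Let $\Gamma$ have rows $\mu B^i_\tau D^i$, over all $i$ and all $\tau$ ending at $s$ with $|\tau|\le H-1$. Define $\Gamma'$ in the same way for the rival.

Equality of the observed laws gives $\Gamma M_{s,x}=\Gamma'M'_{s,x}$. By (G1) and (G2), this matrix has rank $m$. So there is an invertible $G_{s,x}$ with
$$\Gamma'=\Gamma G_{s,x},\qquad M_{s,x}=G_{s,x}M'_{s,x}. \tag{4}$$
Both outcome matrices are stochastic, so $G_{s,x}\mathbf 1=\mathbf 1$. Summing the first identity over $x$ gives
$$\mu'B'^i_\tau=c^i_\tau\Psi^i_s,\qquad \Psi^i_s:=\nu_s\sum_xD^i_{s,x}G_{s,x}. \tag{5}$$

**Step 3: The map is the same for all demonstrators.** For $|\tau|\le H-2$, compute $\mu'B'^i_{\tau e}$ once from (5) and once from (4). By (G1), we can cancel $c^i_\tau$ to obtain
$$\nu_sD^iK_e\Psi^i_{s'}=\nu_sD^iG_{s,x}T'_e. \tag{6}$$
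Therefore $z^i_{s,x}K_e\Psi^i_{s'}=z^i_{s,x}G_{s,x}T'_e$. Summing over $i$ and using $\sum_iz^i_{s,x}=0$ yields
$$\sum_{i\ge2}z^i_{s,x}K_e\,(\Psi^i_{s'}-\Psi^1_{s'})=0 .$$
By (G4), all the $\Psi^i_{s'}$ equal one matrix $\Psi_{s'}$.

**Step 4: The map is a relabeling.** Equations (4) and (5), together with (G1), now give $\nu_sD^iG_{s,x}=\Psi_sD'^i$ for all $i$. Column $u$ of $J_{s,x}G_{s,x}$ is thus the outer product of $\Psi_s(\cdot,u)$ and $(\beta'^i(x\mid s,u))_i$. It is nonzero, so by (G2) it is a multiple of a column of $J_{s,x}$.

Each column of $G_{s,x}$ therefore has one nonzero entry. Since $G_{s,x}$ is invertible and fixes $\mathbf 1$, it is a permutation matrix. It matches $u$ with the unique column of $\nu_s$ proportional to $\Psi_s(\cdot,u)$, so it does not depend on $x$.

Relabel the rival's confounder values so that every $G_{s,x}=I$. Then $\Psi_s=\nu_s$, and (5) gives $\mu'=\mu$. Equation (6) becomes $J_{s,x}T_e=J_{s,x}T'_e$. Hence $T'_e=T_e$. ∎

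### C.4 Proof of Theorem 3.6(c)

Define $J_{s,x}$ as in App. C.3. The witness below shows that it has full row rank $Nr$ almost everywhere.

**A curve of rivals.** Let $E=\mathbf e_1(\mathbf e_m-\mathbf e_1)^\top$ and $R=I+\epsilon E$. Set $\nu'_s=\nu_sR$ and $\beta'^i(x\mid s,\cdot)=R^{-1}\beta^i(x\mid s,\cdot)$. Form $J'_{s,x}$ from these parameters, and define
$$K'_e=K_e+(J'_{s,x})^+(J_{s,x}-J'_{s,x})K_e,\qquad T'_e=K'_e\nu'_{s'},\qquad\mu'=\kappa\nu'_{s_1}.$$
Since $\nu'_s\beta'^i=\nu_s\beta^i$, we have $J'_{s,x}\mathbf 1=J_{s,x}\mathbf 1$. Hence $K'$ is normalized. For almost every model, $\mu',T',\beta'$ are positive when $|\epsilon|$ is small.

Full row rank gives $J'_{s,x}K'_e=J_{s,x}K_e$. That is, $\nu'_sD'^iK'_e=\nu_sD^iK_e$ for every $i$. All the rows $c^i_\tau$ are therefore unchanged, and so is $P^i(\tau)=c^i_\tau\mathbf 1$. The curve consists of rivals.

For a deterministic policy $\pi$, let $\dot V^\pi$ be the derivative of its value along this curve at $\epsilon=0$. It is a rational function of the model parameters, defined wherever all $J_{s,x}$ have full row rank. We exhibit a point where $\dot V^\pi>0$ for every $\pi$.

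**The witness.** Let $\mathcal U_j=\{(j-1)N+1,\dots,jN\}$ for $j\le r$. At every state, let row $j$ of $\nu_s$ be uniform on $\mathcal U_j$. When $r=m$ we have $N=1$, so this agrees with $\nu_s=I$. Take $\kappa=(1,0,\dots,0)$, which makes $\mu$ uniform on $\mathcal U_1$. Note that $m\notin\mathcal U_1$.

Choose state-independent demonstrators such that every matrix $[\beta^i(x\mid u)]_{i\le N,\,u\in\mathcal U_j}$ is invertible. Then $J=J_{s,x}$ has full row rank. Let $\omega_{x,1},\dots,\omega_{x,N}$ solve $\sum_i\omega_{x,i}\beta^i(x\mid u)=1$ for all $u\in\mathcal U_1$. Then $\mu J^+$ has entry $\omega_{x,i}$ at the first row of block $i$, and zeros elsewhere. These weights do not depend on $\beta^i(\cdot\mid m)$, so we may also arrange that
$$\theta_x:=1-\sum_i\omega_{x,i}\beta^i(x\mid m)\ne0\qquad\text{for every }x .$$

Finally, take $K_e=M_{s,x}(\cdot,o)\,\kappa$, with outcome matrices that leave the state unchanged. Choose their mean reward vectors $q_x\in\mathbb R^m$ as follows. Fix $\bar y$ strictly between $\min\mathcal Y$ and $\max\mathcal Y$. Set $q_x(u)=\bar y$ for $u<m$, and give $q_x(m)-\bar y$ the sign of $\theta_x$.

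Along the curve, $K'_e$ keeps the right factor $\kappa$. Action $x$ therefore has the same mean reward after every history, namely
$$y_x(\epsilon)=\mu R\big(q_x+(J')^+(J-J')q_x\big),\qquad y_x(0)=\bar y .$$
The derivative at zero of block $i$ of $J'$ is
$$\nu_sED^i-\nu_s\operatorname{diag}\big(E\beta^i(x\mid\cdot)\big)=\beta^i(x\mid m)\,\nu_s(\cdot,1)\,(\mathbf e_m-\mathbf e_1)^\top .$$
Writing $\dot J$ for the stack of these blocks, we obtain
$$\dot y_x=\mu Eq_x-\mu J^+\dot Jq_x=\frac{\theta_x\,(q_x(m)-\bar y)}{N}>0 .$$
The value of $\pi$ equals $H\bar y+\sum_{h,x}P^\pi_\epsilon(X_h=x)\,(y_x(\epsilon)-\bar y)$. This is an algebraic identity, so it holds even if some perturbed entries are negative. Differentiating gives
$$\dot V^\pi=\sum_{h,x}P^\pi_0(X_h=x)\,\dot y_x>0 .$$

**Conclusion.** There are finitely many deterministic policies, so for almost every model $\dot V^\pi\ne0$ for all of them. Take an optimal $\pi$, and a small $\epsilon$ with the sign of $\dot V^\pi$. In the resulting rival, the value of $\pi$ exceeds the true $V^*$. ∎

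### C.5 Proof of Theorem 4.1

Call a quantity *bounded* if it is at most $\Xi^{O(1)}$ with a universal exponent. The entries of $F^i_s$ and $W^i_s$ lie in $[-1,1]$, and $(W^i_s)^{-1}=(C^i_s)^{-1}F^i_s$. So $W^i_s$, $D^i_{s,x}$ and their inverses have bounded norm.

**Exact moments.** Step 1 of the algorithm returns $\tilde B^i_e=(W^i_s)^{-1}B^i_eW^i_{s'}$ and $\tilde{\mathbf 1}^i_s=(W^i_s)^{-1}\mathbf 1$.

In step 2, change variables by
$$Z_s=(W^2_s)^{-1}(I+Q_s)W^1_s,\qquad L_{s,x}=(W^2_s)^{-1}D^2(I+G_{s,x})(D^1)^{-1}W^1_s .$$
The three residuals become
$$(W^2_s)^{-1}D^2(T_eQ_{s'}-G_{s,x}T_e)W^1_{s'},\qquad(W^2_s)^{-1}Q_s\mathbf 1,\qquad\mu Q_{s_1}W^1_{s_1}.$$
This is the map (1), composed with invertible maps of bounded norm and bounded inverse norm. The unique solution is thus $Q=G=0$, and the system has least singular value at least $\Xi^{-O(1)}$. Step 3 then returns $\tilde\Lambda_{s,x}=(W^1_s)^{-1}\Lambda^2_{s,x}W^1_s$.

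In step 4, write $\tilde D_{s,x}=(W^1_s)^{-1}(D^1+Y)W^1_s$. Up to the same kind of factors, the residuals are $Y\mathbf 1$ and the matrices $Y\Lambda^2_{s,x'}-\Lambda^2_{s,x'}Y$. If all their entries are at most $a$ in absolute value, then the off-diagonal entries of $Y$ are at most $a/\delta$, and the diagonal entries are at most $a+ma/\delta$. So this system also has a unique solution, $Y=0$, and least singular value at least $\Xi^{-O(1)}$.

Step 5 returns $\tilde T_e=(W^1_s)^{-1}T_eW^1_{s'}$. Hence $\hat P=P^{\mathrm{do}}$.

**Estimated moments.** By Hoeffding's inequality and a union bound, with probability at least $1-p$ every entry of (2) is estimated within
$$\eta=\Xi^{O(1)}\sqrt{\log(2/p)/n}.$$
Each of the five steps solves linear systems whose exact versions are consistent. Their dimensions, coefficients, solutions and inverse least singular values are all bounded. Apply Lem. B.4 at each step in turn. For $c$ large enough, its smallness condition always holds, and every output has error at most $\Xi^{O(1)}\eta$.

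For the analysis, transform the estimated outputs back to the true basis:
$$\hat T_e=W^1_s\tilde T_e(W^1_{s'})^{-1},\qquad\hat\mu=\tilde\mu^1(W^1_{s_1})^{-1},\qquad\hat{\mathbf 1}_s=W^1_s\tilde{\mathbf 1}^1_s .$$
This leaves $\hat P$ unchanged. Put $\zeta=\varepsilon/(2H+4)$. For $c$ large enough, and for every row $z$,
$$\|\hat\mu-\mu\|_1\le\zeta,\qquad\|\hat{\mathbf 1}_s-\mathbf 1\|_\infty\le\zeta,\qquad\sum_o\|z(\hat T_{s,x,o}-T_{s,x,o})\|_1\le\zeta\|z\|_1 .$$

**Part (a).** Let $d_t=\sum_\tau\|\hat\mu\hat T_\tau-\mu T_\tau\|_1$, summed over histories of length $t$ that follow $\pi$. We have $\sum_o\|zT_{s,x,o}\|_1\le\|z\|_1$ and $\sum_\tau\|\mu T_\tau\|_1=1$. Therefore
$$d_{t+1}\le d_t+\zeta(1+d_t),\qquad\text{so}\qquad 1+d_t\le(1+\zeta)^{t+1}.$$
The sum in (a) is at most $d_t+\zeta(1+d_t)\le(1+\zeta)^{H+2}-1\le e^{\varepsilon/2}-1\le\varepsilon$.

**Part (b).** Write $P=P^{\mathrm{do}}(\tau)$ and $V=V^*(\tau)$. Every continuation policy extends to a policy that takes the actions in $\tau$. Part (a) therefore gives
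$$|\hat P(\tau)-P|\le\varepsilon,\qquad|\hat A(\tau)-PV|\le H\varepsilon .$$
These inequalities imply $\phi(\tau)\ge V$. If $P\ge4\varepsilon$, then
$$\phi(\tau)-V\le\frac{PV+2H\varepsilon}{P-2\varepsilon}-V\le\frac{8H\varepsilon}{P}.$$
If $P<4\varepsilon$, the upper bound follows from $\phi(\tau)\le H$. ∎
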